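# Byzantine-Robust Federated Contextual Bandits with General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that face a common contextual bandit for $T$ steps while a fraction $\alpha<1/2$ of them is Byzantine. The context distribution changes adversarially, and the mean reward lies in an arbitrary finite class $\mathcal F$. For $K$ actions and $\alpha$ bounded away from $1/2$, we give an algorithm whose robust regret is, with probability $1-\delta$,
$$O\big(\sqrt{KNTL}+\alpha N\sqrt{KT}+NL\big),\qquad L=\log(5|\mathcal F|/\delta).$$
The term due to the attack does not depend on $\mathcal F$ and is optimal up to a constant. The other two terms are necessary, up to logarithms, even without an attack. The proof rests on an online regression method in which Byzantine agents add only $O(\alpha^2)$ to the truncated squared error, summed over all steps. We also give a polynomial-time aggregation rule for vector messages whose total error over all steps matches the offline rate. This answers a question of Kane, Diakonikolas, Xiao and Liu on online robust mean estimation.

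## 1 Introduction

A recommendation system learns faster when it pools feedback from many devices. Some of those devices may be faulty or hijacked, and the central controller cannot tell which. How much of the benefit of pooling survives?

Jadbabaie, Li, Qian and Tian (2022) posed this question for $d$-dimensional linear bandits. In their model the agents draw decision sets independently from a common distribution, which may change at every step. They obtained robust regret $\tilde O(dNT^{3/4})$ and left the optimal rate open. For finitely many arms with features shared by all agents, Mitra et al. (2022) obtained $\tilde O(\sqrt{dNT}+\alpha N\sqrt{dT})$.

Both analyses rely on linearity, and in both the damage from the attack grows with the number of parameters. If this growth were necessary, robustness would be most expensive for large models, which are the ones that gain most from pooling.

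We show that it is not necessary, for any function class. The cost of the attack is $\alpha N\sqrt{KT}$, the same as for a $K$-armed bandit with no contexts.

The difficulty is that changing contexts force the controller to predict online. Robust estimates of past rewards need not predict rewards on new contexts. One could run exponential weights over pairs consisting of a function and a corrupted set, but this adds about $\alpha N$ to $\log|\mathcal F|$ and leads to $\sqrt\alpha$ in place of $\alpha$. Instead, we let each candidate function keep an account of how much each agent has cost it. The function stops listening to an agent once that cost passes a threshold.

**Summary of our contributions.**

- For every finite class, `Byzantine-E2D` has the regret stated in the abstract (Theorem 1). For structured action sets, $K$ can be replaced by a rank or by a decision-estimation coefficient.
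- The regret bound follows from a guarantee for Byzantine-robust online regression (Theorem 3).
- All three terms are necessary (Theorem 4). If either of two assumptions of the model is dropped, the cost of the attack rises to $\Omega(N\sqrt{\alpha T})$ (Proposition 5).
- For online aggregation of vectors, a deterministic polynomial-time rule removes the $\log T$ factor from the bound of Kane et al. (2024). It needs no independence across steps (Theorem 6).

Theorem 1 is a statistical result. Its algorithm runs in time polynomial in $|\mathcal F|$, communicates at every step, uses an upper bound on $\alpha$, and is not differentially private.

### 1.1 Related work

**Contextual bandits.** Foster and Rakhlin (2020) reduced contextual bandits to online regression, and Foster et al. (2021) generalized the reduction through the decision-estimation coefficient. We use their decision rule unchanged. Our contribution is the estimator.

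**Byzantine-robustness.** Besides the two papers above, Chen et al. (2022) treat tabular reinforcement learning. The offline analogue of our problem is learning from untrusted batches (Qiao and Valiant, 2018). Alistarh et al. (2018) discard workers in stochastic optimization by tracking their cumulative behavior. Our accounts are the CUSUM statistics of Page (1954), and comparing hypotheses in pairs goes back to Le Cam and to Birgé (1983).

**Corrupted feedback.** General classes have been studied with a bounded amount of corruption (Ye et al., 2023; Qin and Zhang, 2026) and with a constant rate of corruption (Chen and Rakhlin, 2025). Byzantine agents corrupt $\alpha NT$ samples, so those guarantees are linear in $T$ here.

**Online robust mean estimation.** Kane et al. (2024) showed that the error of robust aggregation need not accumulate polynomially over time. Theirs is the closest precedent for Theorem 3. They estimate the mean of a step after seeing its data, whereas Theorem 3 predicts before seeing it. We return to their problem in Section 6.

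## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\alpha=C(1-2\alpha)^{-3}$.

### 2.1 Problem setup

**Federated contextual bandits.** Each context $x$ comes with a set of actions. We are given a finite class $\mathcal F$ of functions $f(x,a)\in[0,1]$ that contains the true mean reward $f^*$. We assume that maxima over actions are attained, and write
$$\mathrm{gap}_f(x,a)=\max_{a'}f(x,a')-f(x,a).$$

**Byzantine attacks.** Fix $\alpha\in(0,1/2)$. The adversary knows $f^*$ and sees the entire past. Step $t$ has four stages.

1. The adversary chooses a context distribution $P_t$ and reward laws $\nu_t(x,a)$ on $[0,1]$ with means $f^*(x,a)$. It also chooses the set of reliable agents $\mathcal H_t\subseteq\mathcal H_{t-1}$, where $\mathcal H_0=[N]$ and $|\mathcal H_t|\ge(1-\alpha)N$.
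2. Reliable agents draw $x_i^t\sim P_t$ independently and report them. The other agents report arbitrary contexts.
3. The controller assigns an action $a_i^t$ to each agent.
4. Reliable agents draw $r_i^t\sim\nu_t(x_i^t,a_i^t)$ independently and report them. The other agents report arbitrary numbers in $[0,1]$.

Corrupted agents may see the reliable reports of a stage before sending their own. The robust regret is
$$R_T=\sum_{t=1}^T\sum_{i\in\mathcal H_t}\mathrm{gap}_{f^*}(x_i^t,a_i^t).$$

This is the model of Jadbabaie et al., with bounded rewards and a general class in place of linear functions. They also count steps at which a previously attacked agent behaves reliably. The proof of Theorem 1 covers those steps too.

### 2.2 The cost of exploration

For $\gamma>0$, the decision-estimation coefficient is
$$\mathrm{dec}_\gamma=\sup_{x,\hat f}\ \inf_{p}\ \max_{f\in\mathcal F}\ \mathbb E_{a\sim p}\Big[\mathrm{gap}_f(x,a)-\gamma\big(f(x,a)-\hat f(x,a)\big)^2\Big].\tag{1}$$
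Here $\hat f$ ranges over all $[0,1]$-valued functions and $p$ over finitely supported distributions on actions. Taking $\hat f\in\mathcal F$ shows that $\mathrm{dec}_\gamma\ge0$.

We say that $\mathcal F$ has *action rank* at most $K$ if, for every $x$, the functions $f(x,\cdot)$ span a space of dimension at most $K$. This holds if there are at most $K$ actions. It also holds if rewards are linear in $K$ action features, with arbitrary dependence on the context. Action rank $K$ gives $\mathrm{dec}_\gamma\le K/(4\gamma)$ (Lemma 8).

## 3 The `Byzantine-E2D` algorithm and its robust regret bound

Given $\delta\in(0,1)$, set
$$L=\log\frac{5|\mathcal F|}{\delta},\qquad \rho^2=\alpha^2+\frac LN,\qquad \kappa=\frac{1-2\alpha}4,$$
$$\eta=\frac{\kappa L}{400N\rho^2},\qquad \tau=\frac1{\eta N},\qquad B=\frac{4000\rho^2}{\kappa^2\alpha}.$$

**Algorithmic framework.** The controller keeps a distribution $\mu_t$ on $\mathcal F$, initially uniform. For each function $f$ and agent $i$ it keeps two numbers, both initially zero. The *debt* $z_i^t(f)$ measures how much the agent's reports have hurt $f$. The *exposure* $q_i^t(f)$ measures how much opportunity to do so the agent's contexts have given it.

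We say that $f$ *trusts* $i$ at step $t$ if $z_i^t(f)\le B$ and $q_i^t(f)\le B^2$. Let $\chi_i^t(f)$ be the indicator of this event.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. **Predict.** Let $\hat f_t(x,a)$ be a median of $g(x,a)$ under $g\sim\mu_t$. Fix a policy $p_t$, which maps each context to a distribution on its actions.
> 2. **Act.** Receive the contexts, draw $a_i^t\sim p_t(x_i^t)$ independently, and receive the rewards.
> 3. **Compare.** For $f,g\in\mathcal F$ let
> $$D_t(x;f,g)=\mathbb E_{a\sim p_t(x)}\big(f(x,a)-g(x,a)\big)^2,\qquad \phi_t=\min\{1,\tau/D_t\}.$$
> With $f$ and $g$ evaluated at $(x_i^t,a_i^t)$, let
> $$Y_i^t(f,g)=\chi_i^t(f)\chi_i^t(g)\,\phi_t(x_i^t;f,g)\,(f-g)\Big(r_i^t-\frac{f+g}2\Big),\qquad S_t(f,g)=\eta\sum_{i}Y_i^t(f,g).$$
> 4. **Update the accounts.** Agent $i$ receives from $f$ the *credit*
> $$\xi_i^t(f)=\mathbb E_{g\sim\mu_t}\big[(1-\tanh S_t(f,g))\,Y_i^t(f,g)\big].$$
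> Set $z_i^{t+1}(f)=\big(z_i^t(f)-\xi_i^t(f)\big)_+$ and
> $$q_i^{t+1}(f)=q_i^t(f)+\chi_i^t(f)\,\mathbb E_{g\sim\mu_t}\min\{D_t(x_i^t;f,g),\tau\}.$$
> 5. **Update the weights.** Set $\tilde\mu_{t+1}(f)=\mu_t(f)\,\mathbb E_{g\sim\mu_t}[1+\tanh S_t(f,g)]$. Delete every function that now trusts at most $N/2$ agents, unless this would remove all the mass. Normalize to obtain $\mu_{t+1}$.

Since $S_t(f,g)=-S_t(g,f)$, the weights $\tilde\mu_{t+1}$ sum to one whatever the agents report. Once $f$ distrusts $i$, the account of $i$ with $f$ is frozen, so the distrust is permanent.

**The `Byzantine-E2D` algorithm.** This is Algorithm 1 with $p_t(x)$ chosen to attain the infimum in (1) for $(x,\hat f_t)$, up to $1/T$.

**Theorem 1 (Robust regret bound).** *For every finite $\mathcal F$, every $\gamma>0$ and every adversary, with probability at least $1-\delta$,*
$$R_T\le 2NT\,\mathrm{dec}_\gamma+C_\alpha\big(\gamma(L+\alpha^2N)+NL\big).$$
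*In particular, if the action rank is at most $K$ and $\gamma=\sqrt{KT}/\rho$, then*
$$R_T\le C_\alpha\big(\sqrt{KNTL}+\alpha N\sqrt{KT}+NL\big).$$

For $\alpha$ bounded away from $1/2$, up to $\sqrt{NL}$ Byzantine agents therefore change the bound by only a constant factor. This allowance grows with the size of the class.

Parametric classes are handled by discretization. We state the linear case for comparison.

**Corollary 2.** *Suppose the contexts are compact decision sets in the unit ball of $\mathbb R^d$, and rewards lie in $[-1,1]$ with mean $\langle a,\theta^*\rangle$, where $\|\theta^*\|\le\sqrt d$. Suppose $\theta^*$ has at most $s\le d$ nonzero entries. Let $K$ be the smaller of $d+1$ and the maximum size of a decision set, and let $\iota=\log(2dNT/\delta)$. Then there is an algorithm for which, with probability at least $1-2\delta$,*
$$R_T\le C_\alpha\big(\sqrt{KNTs\iota}+\alpha N\sqrt{KT}+Ns\iota\big).$$

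**Comparison to previous works.** We know of no earlier sublinear bound for general classes in this model. For known $\alpha$, the linear bound of Jadbabaie et al. is $\tilde O(d^{3/2}N(\alpha^{1/4}T^{3/4}+\sqrt T))$. Corollary 2 improves the dependence on all four parameters, although their algorithm is also private and communicates less.

Compared with Mitra et al., the Byzantine term falls from $\tilde O(\alpha N\sqrt{dT})$ to $O(\alpha N\sqrt{KT})$, which does not grow with $d$ when the number of actions is fixed. In their setting, their statistical term $\tilde O(\sqrt{dNT})$ is smaller than ours by a factor of about $\sqrt K$ when $s=d$.

## 4 Proof sketch of the regret bound

Theorem 1 follows from a guarantee on the predictions that holds for any choice of policies.

**Theorem 3 (Robust online regression).** *Run Algorithm 1 with any policies $p_t$, each fixed before the contexts of its step are drawn. With probability at least $1-4\delta/5$,*
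$$\sum_{t=1}^T\mathbb E_{x\sim P_t}\min\Big\{\mathbb E_{a\sim p_t(x)}\big(\hat f_t(x,a)-f^*(x,a)\big)^2,\ \frac{\rho^2}L\Big\}\le C_\alpha\Big(\frac LN+\alpha^2\Big).$$

Some truncation is unavoidable, because all agents can meet a new context at the same step. It accounts for the term $NL$ in Theorem 1.

We track the weight of $f^*$. Let $G(y)=\log(1+\tanh y)$. In one step, $\log\mu_t(f^*)$ gains at least $\mathbb E_gG(S_t(f^*,g))$, and its total gain cannot exceed $\log|\mathcal F|$.

Split $S_t$ into a reliable part $S'$ and a corrupted part $S''$. Since $G$ is concave,
$$G(S_t)\ge G(S')+G'(S_t)\,S''.$$
The first term involves only reliable data, and its drift is proportional to the truncated error. Since $G'=1-\tanh$, the second term averages to $\eta$ times the credit of the corrupted agents. The debt threshold keeps their total credit above $-O(\alpha NB)$ over the whole horizon. The total error is therefore $O(\alpha B/\kappa)=O(C_\alpha\rho^2)$.

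Two points remain. First, a corrupted agent could overshoot the threshold with one large lie. The possible size of a lie depends on the agent's action, which the controller draws, so the exposure threshold bounds the expected overshoot.

Second, the adversary could try to make $f^*$ distrust reliable agents, since their credits depend on all reports. We rule this out by applying the concavity inequality again, with each reliable agent weighted by its current debt. This bounds the sum of the squared debts. Appendix B.1 gives the full proof.

## 5 Lower bounds

**Theorem 4.** *Let $K\ge2$, $m\ge1$ and $T\ge Km$. There is a class with $K$ actions and $|\mathcal F|\le3K^m$ such that every algorithm has, for some $f^*$ and some adversary,*
$$\mathbb E R_T\ge c\big(\sqrt{KNTm}+\alpha N\sqrt{KT}+Nm\big).$$

The first term is the known single-agent bound (Agarwal et al., 2012). The second extends the per-agent bound $\Omega(\alpha\sqrt T)$ of Mitra et al. For fixed $K$, $|\mathcal F|\ge T$ and $\alpha$ bounded away from $1/2$, Theorem 1 with $\delta=1/T$ matches Theorem 4 up to a constant factor.

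The model assumes that corruption is decided before each step, and that the agents share a context distribution. Theorem 1 needs both assumptions.

**Proposition 5.** *Let $1/\alpha$ be an integer dividing $N$, and let $\alpha T\ge1$. Change the model in one of the following ways:*

*(a) the adversary may corrupt an agent after its action is assigned;*

*(b) different agents may have different context distributions.*

*In either case there is a class with two actions and $|\mathcal F|\le T+1$ on which every algorithm has worst-case expected regret at least $cN\sqrt{\alpha T}$.*

## 6 An efficient aggregation rule and its error bound

We now consider the aggregation problem of Kane et al. (2024). At step $t$, agent $i$ sends a vector $y_i^t$. The controller must output an estimate $\hat y^t$ of the true mean $y^{*t}$ before the next step.

Write $y_i,\hat y,y^*\in\mathbb R^D$ for the concatenations over all $T$ steps. The goal is to keep the total error $\|\hat y-y^*\|$ small. A rule applied separately at each step, such as the geometric median, can have total error growing like $\sqrt T$.

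We use the standard stability condition of robust statistics (Diakonikolas and Kane, 2023).

**Assumption 1.** The number $\alpha N$ is a positive integer, $\sigma\ge3\alpha$, and $\beta=\sigma^2/(3\alpha)$. There is a set $\mathcal H$ of at least $(1-\alpha)N$ agents such that, for every $S\subseteq\mathcal H$ with $|S|\ge(1-3\alpha)N$ and every unit $v\in\mathbb R^D$,
$$\Big|\frac1{|S|}\sum_{i\in S}\langle v,y_i-y^*\rangle\Big|\le\sigma,\qquad \Big|\frac1{|S|}\sum_{i\in S}\langle v,y_i-y^*\rangle^2-1\Big|\le\beta.$$

Offline, stability gives error $O(\sigma)$. Kane et al. gave an efficient online algorithm with error $O(\sigma\log T)$. They removed the logarithm only for data that are independent across steps, using exponentially many agents. They asked whether one algorithm can be efficient and also have error independent of $T$.

For weights $w\ge0$ with total $|w|$, define
$$\bar y_w=\frac1{|w|}\sum_iw_iy_i,\qquad \Sigma_w=\sum_iw_i(y_i-\bar y_w)(y_i-\bar y_w)^\top$$
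on the coordinates received so far. Superscripts select blocks of coordinates.

> **Algorithm 2.** Start with $w_i=1/N$, and let $\lambda=1+40\beta$. At step $t$:
>
> 1. **Filter.** While $\|\Sigma_w\|\ge\lambda$, take a top unit eigenvector $v$ and scores $s_i=\langle v,y_i-\bar y_w\rangle^2$. Let $w'\le w$ be the portion of $w$ of total weight $\alpha$, taken in decreasing order of score. Replace each $w_i$ by $w_i-w_i's_i/\max_{j:w_j>0}s_j$.
> 2. **Correct.** Output
> $$\hat y^t=\bar y_w^t-\Sigma_w^{t,<t}\big(\lambda I-\Sigma_w^{<t,<t}\big)^{-1}\big(\hat y^{<t}-\bar y_w^{<t}\big),$$
> where the second term is absent for $t=1$.

**Theorem 6.** *Under Assumption 1 with $\alpha\le1/48$, Algorithm 2 satisfies $\|\hat y-y^*\|\le8\sigma$. It uses at most $N+T$ top-eigenvector computations and $T$ linear solves.*

Suppose the uncorrupted $y_i$ are i.i.d., with arbitrary dependence across steps, and $\alpha$ is below a small constant. Standard stability bounds (Diakonikolas and Kane, 2023, Chapter 3) then give the following with probability $0.9$:

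- error $O(\alpha\sqrt{\log(1/\alpha)})$ for isotropic sub-Gaussian data, when $N\ge CD/\alpha^2$;
- error $O(\sqrt\alpha)$ for covariance at most $I$, when $N\ge CD\log(2D)/\alpha$. Here one runs the algorithm with $2\alpha$ and counts the few atypical samples as corrupted.

Both error rates are optimal even offline.

The filter is the usual one, and Kane et al. output its weighted mean. The correction is new. It amounts to reassigning all discarded weight to one fictitious agent, whose messages keep the overall covariance bounded and keep past outputs equal to the overall mean. The extension step is a simple instance of the norm-preserving matrix completion of Parrott (1978).

## 7 Conclusion

In federated contextual bandits, the cost of Byzantine agents is governed by the action structure and not by the size of the reward class. In online aggregation, their total effect is no larger than offline, up to a constant. It remains open whether Theorem 1 can be achieved with rare communication or with differential privacy, and for which classes it can be achieved in time polynomial in $\log|\mathcal F|$.

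## A Auxiliary lemmas

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

**Lemma 7.** *Let $X_j\in[0,b]$ be adapted, with conditional means $\bar X_j$ given the past. With probability at least $1-e^{-L}$, for all $n$,*
$$\sum_{j\le n}X_j\le2\sum_{j\le n}\bar X_j+bL.$$

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{j\le n}(X_j-2\bar X_j)/b\big)$ is a supermartingale. ∎

The next argument is due to Russo and Van Roy (2016).

**Lemma 8.** *If the action rank is at most $K$, then $\mathrm{dec}_\gamma\le K/(4\gamma)$.*

*Proof.* Fix $x$ and $\hat f$. Write $f(x,a)=\langle\theta_f,\psi(a)\rangle$ in $\mathbb R^K$, and let $a_f$ be an optimal action for $f$. By the minimax theorem on the finite set $\{a_f\}\times\mathcal F$, it suffices to find a good $p$ for each prior on $f$.

Let $p$ be the law of $a_f$. Put $\bar\theta=\mathbb E\theta_f$, $\Psi=\mathbb E_p\psi\psi^\top$ and $v=\mathbb E(\theta_f-\bar\theta)^\top\Psi(\theta_f-\bar\theta)$. By Cauchy–Schwarz, the expected gap is
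$$\mathbb E\langle\theta_f-\bar\theta,\psi(a_f)\rangle\le\sqrt{v\,\mathbb E_p\psi^\top\Psi^+\psi}\le\sqrt{Kv}.$$
The mean minimizes squared error, so $\mathbb E_f\mathbb E_p(f-\hat f)^2\ge v$. Finally, $\sqrt{Kv}-\gamma v\le K/(4\gamma)$. ∎

**Lemma 9 (Hiding a good action).** *Let rewards be Bernoulli. Suppose $\bar f$ and $f$ differ only at $(x,a)$, where $\bar f=1/2$ and $f=(1+\Delta)/2$ with $0<\Delta\le1/2$. Suppose the agents of a set $A$ always have context $x$, and the other agents never do.*

*Fix an algorithm. Let $n$ be the expected number of plays of $a$ per agent of $A$, under $\bar f$ with no attack. Under $f$, there is an attack on $A$ that gives the controller's transcript the same law as under $\bar f$ with no attack. It corrupts at most $|A|\Delta\sqrt{1+2n}$ agents in expectation.*

*Proof.* We maintain the property that, given the transcript, the agents $i\in A$ are independently reliable with probabilities $h_i$. Initially $h_i=1$.

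Before each step, corrupt each reliable $i\in A$ independently with probability $(1-(1-\Delta)/h_i)_+$. This replaces $h_i$ by $\min\{h_i,1-\Delta\}$.

A corrupted agent that is assigned $a$ reports $1$ with probability $\frac12\big(1-\frac{h_i\Delta}{1-h_i}\big)\in[0,\frac12]$, and $0$ otherwise. In all other respects it behaves reliably.

Given the transcript, the reports on $(x,a)$ are then independent fair coins, as they are under $\bar f$. By Bayes' rule each such report changes $h_i$ to $h_i(1\pm\Delta)$, and independence is preserved.

A report on $(x,a)$ raises $\mathbb E(1-h_i)^2$ by at most $\Delta^2$. The truncation at $1-\Delta$ also raises it by at most $\Delta^2$, and acts only at the start or after such a report. The final average of $\mathbb E(1-h_i)^2$ over $A$ is therefore at most $\Delta^2(1+2n)$. Cauchy–Schwarz finishes the proof. ∎

## B Proofs of the regret bounds

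### B.1 Proof of Theorem 3

The parameter choices give
$$\eta\le\frac\kappa{400},\qquad \frac{\rho^2}L\le\tau\le B^2,\qquad B\ge\frac{4000\alpha}{\kappa^2},\qquad 2L\le\frac{2L}\eta\le\alpha NB.\tag{2}$$

We drop the argument $f^*$, writing $\chi_i^t,z_i^t,q_i^t,\xi_i^t,Y_i^t(g)$ and $S_t(g)$. In a term belonging to step $t$, $\mathbb E_g$ averages over $g\sim\mu_t$. Let $\mathbb E_t$ denote expectation given everything through stage 1 of step $t$, including $p_t$. Define
$$d_t(g)=\mathbb E_{x\sim P_t}\min\{D_t(x;f^*,g),\tau\},\qquad v_t=\mathbb E_gd_t(g),\qquad V_t=\sum_{s\le t}v_s.$$

Under $\mathbb E_t$, the variables $Y_i^t(g)$ for $i\in\mathcal H_t$ are independent and lie in $[-1,1]$. Since $\phi_tD_t=\min\{D_t,\tau\}$, they satisfy
$$\mathbb E_tY_i^t(g)=\tfrac12\chi_i^t\chi_i^t(g)d_t(g),\qquad \mathbb E_tY_i^t(g)^2\le\chi_i^t\chi_i^t(g)d_t(g).\tag{3}$$

Call step $t$ *regular* if, at every $s\le t$, $f^*$ distrusts at most $\kappa N$ agents of $\mathcal H_s$. Step 1 is regular, and the regularity of a step is determined by the end of its stage 1.

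If $t$ is regular, then $f^*$ has always distrusted at most $(\alpha+\kappa)N<N/2$ agents. So $f^*$ has not been deleted, and no deletion has been skipped. Every $g$ in the support of $\mu_t$ therefore trusts more than $N/2$ agents, and
$$\sum_{i\in\mathcal H_t}\chi_i^t\chi_i^t(g)\ge N/2-\alpha N-\kappa N=\kappa N.\tag{4}$$

**Part 1: the reliable reports.** Note that $e^{-G(y)}=(1+e^{-2y})/2$. For multipliers $u_i^t\in[1,41/\kappa]$ fixed before the contexts of step $t$ are drawn, let
$$S_t^u(g)=\eta\sum_{i\in\mathcal H_t}u_i^tY_i^t(g).$$
By (2), $\eta u_i^t\le1/8$. Using (3) and $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
$$\mathbb E_te^{-2S_t^u(g)}\le\prod_{i\in\mathcal H_t}\Big(1-\eta u_i^t(1-4\eta u_i^t)\chi_i^t\chi_i^t(g)d_t(g)\Big)\le\exp\Big(-\frac\eta2d_t(g)\sum_{i\in\mathcal H_t}\chi_i^t\chi_i^t(g)\Big).$$

At a regular step, (4) bounds this by $e^{-y}$ with $y=\eta\kappa Nd_t(g)/2$. Here $y\le1$, since $\eta N\tau=1$. For such $y$ we have $(1+e^{-y})/2\le e^{-y/4}$. Jensen's inequality over $g$ now gives
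$$\mathbb E_t\exp\Big(\frac{\eta\kappa N}8v_t-\mathbb E_gG(S_t^u(g))\Big)\le1.$$

Apply Ville's inequality to the product of these factors over regular steps. With probability at least $1-e^{-L}$, for all regular $t$,
$$\sum_{s\le t}\mathbb E_gG(S_s^u(g))\ge\frac{\eta\kappa N}8V_t-L.\tag{5}$$
We use (5) for two choices of multipliers: $u_i^t=1$, and $u_i^t=1+40\chi_i^tz_i^t/(\kappa B)$.

**Part 2: the size of the credits.** For every agent, reliable or not, let
$$\zeta_i^t=2\chi_i^t\,\mathbb E_g\big[\phi_t(x_i^t;f^*,g)\,|f^*(x_i^t,a_i^t)-g(x_i^t,a_i^t)|\big]\in[0,2].$$
Then $|\xi_i^t|\le\zeta_i^t$ for any reported rewards. The controller draws $a_i^t$ after $x_i^t$ is reported. So, conditionally on the reported contexts, Jensen's inequality gives
$$\mathbb E_{a_i^t}(\zeta_i^t)^2\le4(q_i^{t+1}-q_i^t).\tag{6}$$

For $i\in\mathcal H_t$ we also have $\mathbb E_t(q_i^{t+1}-q_i^t)\le v_t$. Apply Lemma 7 with $b=5$, revealing the reliable agents one at a time. With probability at least $1-e^{-L}$, for all $t$,
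$$\sum_{s\le t}\sum_{i\in\mathcal H_s}\big((\zeta_i^s)^2+q_i^{s+1}-q_i^s\big)\le10NV_t+5L.\tag{7}$$

An exposure never exceeds $B^2+\tau\le2B^2$. By (6), the conditional means of $\zeta_i^s\mathbf 1\{\zeta_i^s>B\}\le(\zeta_i^s)^2/B$ therefore sum over $s$ to at most $8B$ for each agent. Apply Lemma 7 with $b=2$, revealing the actions one at a time after the contexts. With probability at least $1-e^{-L}$,
$$\sum_{s\le T}\sum_{i\notin\mathcal H_s}\zeta_i^s\mathbf 1\{\zeta_i^s>B\}\le16\alpha NB+2L.\tag{8}$$

Both instances of (5), together with (7) and (8), hold with probability at least $1-4\delta/5$. The rest of the proof is deterministic on this event.

**Part 3: the total credit of the corrupted agents.** Suppose agent $i$ is first corrupted at step $t_i\le t$. If $\chi_i^{t_i}=0$, all its credits from then on are zero.

Otherwise $z_i^{t_i}\le B$. The debt freezes once it exceeds $B$, so $z_i^{t+1}\le B+\max_{t_i\le s\le t}\zeta_i^s$. Since $\xi_i^s\ge z_i^s-z_i^{s+1}$,
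$$\sum_{s=t_i}^t\xi_i^s\ge-z_i^{t+1}\ge-2B-\sum_{s=t_i}^t\zeta_i^s\mathbf 1\{\zeta_i^s>B\}.$$
Summing over the corrupted agents and using (8) and (2),
$$\sum_{s\le t}\sum_{i\notin\mathcal H_s}\xi_i^s\ge-19\alpha NB.\tag{9}$$

**Part 4: the weight of $f^*$.** Let $t$ be regular. For $s\le t$, concavity of the logarithm gives
$$\log\frac{\tilde\mu_{s+1}(f^*)}{\mu_s(f^*)}\ge\mathbb E_gG(S_s(g)).$$
Also $\mu_{s+1}(f^*)\ge\tilde\mu_{s+1}(f^*)$ for $s<t$, and $\tilde\mu_{t+1}(f^*)\le1$. Hence $\sum_{s\le t}\mathbb E_gG(S_s(g))\le\log|\mathcal F|\le L$.

By concavity of $G$, we have $G(S_s)\ge G(S_s^u)+G'(S_s)(S_s-S_s^u)$. Average over $g$, use $G'=1-\tanh$ and the definition of the credits, and sum over $s$:
$$L\ge\sum_{s\le t}\mathbb E_gG(S_s^u(g))+\eta\sum_{s\le t}\sum_{i\notin\mathcal H_s}\xi_i^s-\eta\sum_{s\le t}\sum_{i\in\mathcal H_s}(u_i^s-1)\xi_i^s.$$
Inserting (5), (9) and (2) gives
$$\frac{\kappa N}8V_t-\sum_{s\le t}\sum_{i\in\mathcal H_s}(u_i^s-1)\xi_i^s\le20\alpha NB.$$
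Recall that $\xi_i^s=0$ when $\chi_i^s=0$. The two choices of multipliers thus yield, respectively,
$$V_t\le\frac{160\alpha B}\kappa\qquad\text{and}\qquad-2\sum_{s\le t}\sum_{i\in\mathcal H_s}z_i^s\xi_i^s\le\alpha\kappa NB^2.\tag{10}$$

**Part 5: every step is regular.** Let $t$ be regular. The debt update gives
$$(z_i^{s+1})^2\le(z_i^s)^2-2z_i^s\xi_i^s+(\zeta_i^s)^2.$$
Sum this over $s\le t$ and $i\in\mathcal H_s$. The reliable steps of each agent form an initial segment, so the sum telescopes. By (7), (10) and (2),
$$\sum_{i\in\mathcal H_t}\big((z_i^{t+1})^2+q_i^{t+1}\big)\le\alpha\kappa NB^2+10NV_t+5L\le\frac{\kappa NB^2}2+\frac{1601\alpha NB}\kappa\le\kappa NB^2.$$
Each distrusted agent of $\mathcal H_{t+1}\subseteq\mathcal H_t$ contributes more than $B^2$ to the left side. So step $t+1$ is regular.

By induction all steps are regular, and (10) gives $V_T\le C\rho^2/\kappa^3$.

**Part 6: the median.** Fix $t$ and $x$, and let $\mathcal E=\{g:D_t(x;f^*,g)\le\tau\}$. We claim that
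$$\min\{D_t(x;f^*,\hat f_t),\tau\}\le4\,\mathbb E_g\min\{D_t(x;f^*,g),\tau\}.$$
If $\mu_t(\mathcal E)\le3/4$, the right side is at least $\tau$ and the claim holds.

Otherwise, fix an action $a$. Because $\hat f_t(x,a)$ is a median, at least half of the mass of $\mu_t$ satisfies $|g-f^*|\ge|\hat f_t-f^*|$ at $(x,a)$. At least a quarter of the mass satisfies this and also lies in $\mathcal E$. Thus $(\hat f_t-f^*)^2\le4\,\mathbb E_g[\mathbf 1_{\mathcal E}(g)(g-f^*)^2]$ at $(x,a)$. Averaging over $a\sim p_t(x)$ proves the claim.

Since $\tau\ge\rho^2/L$, the sum in Theorem 3 is at most $4V_T\le C_\alpha\rho^2$. ∎

### B.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Let $e_t(x)=D_t(x;f^*,\hat f_t)$. The expected gap of $p_t(x)$ is at most $1$. By (1), it is also at most $\mathrm{dec}_\gamma+1/T+\gamma e_t(x)$. Use the first bound when $e_t(x)>\rho^2/L$ and the second otherwise. This gives
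$$\mathbb E_{a\sim p_t(x)}\mathrm{gap}_{f^*}(x,a)\le\mathrm{dec}_\gamma+\frac1T+\Big(\gamma+\frac L{\rho^2}\Big)\min\Big\{e_t(x),\frac{\rho^2}L\Big\}.$$

Average over $x\sim P_t$ and sum over $t$. On the event of Theorem 3, the result is at most $T\,\mathrm{dec}_\gamma+1+C_\alpha(\gamma\rho^2+L)$. By Lemma 7, outside a further event of probability $\delta/5$, $R_T$ is at most $2N$ times this quantity plus $L$. This is the first claim. The second follows from Lemma 8 and $\rho\le\alpha+\sqrt{L/N}$. ∎

*Proof of Corollary 2.* Replace each reward $r$ by $(2+r)/4$, so that the true means lie in $[1/4,3/4]$. Take an $\varepsilon$-net of the allowed parameters with $\varepsilon=\delta/(NT)$. Its logarithmic size is $O(s\iota)$.

For $\theta$ in the net, put $f_\theta(x,a)=(2+\langle a,\theta\rangle)/4$ if this lies in $[0,1]$ for every action of $x$. Otherwise put $f_\theta(x,\cdot)=1/2$. This class has action rank at most $K$.

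For the net point $\theta$ nearest to $\theta^*$, the function $f_\theta$ is within $\varepsilon/4$ of the true mean on every context that a reliable agent can draw. Changing each reliable reward to $0$ or $1$ with probability at most $\varepsilon$ therefore makes its mean exactly $f_\theta$. Theorem 1 applies to this modified process.

With probability at least $1-\delta$, no reward is changed. The regrets measured by $f_\theta$ and by the true mean differ by at most $NT\varepsilon\le1$. ∎

### B.3 Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* We give a class of size at most $K^m$ for each of the three terms, and take the union.

*First term.* Use no attack. Present $m$ contexts in consecutive blocks of $\lfloor T/m\rfloor$ steps, so each block has $n=N\lfloor T/m\rfloor\ge K$ plays.

We use the following bound of Auer et al. (2002, proof of Theorem 5.1). For $n\ge K$ there is an $\varepsilon>0$ such that, if a uniformly random arm has Bernoulli mean $1/2+\varepsilon$ and the others have mean $1/2$, every algorithm has expected regret at least $c\sqrt{Kn}$ in $n$ plays. Drawing the good action independently for each block gives regret at least $c\sqrt{KNTm}$.

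*Second term.* Use one context, and let $\bar f\equiv1/2$. Under $\bar f$, some action $a$ is played at most $NT/K$ times in expectation. Let $f^*$ raise its mean to $(1+\Delta)/2$, where $\Delta=\frac\alpha{160}\sqrt{K/T}$. The class consists of the $K$ functions of this form.

The attack of Lemma 9 corrupts at most $2N\Delta\sqrt{T/K}=\alpha N/80$ agents in expectation. By Markov's inequality, with probability at least $1/3-1/10$, action $a$ is played at most $3NT/4$ times and at most $\alpha N/8$ agents are corrupted.

Let the adversary follow this attack unless it would exceed its budget. On the event above it never does, and
$$R_T\ge\frac\Delta2\Big(\frac{NT}4-\frac{NT}{16}\Big)\ge c\,\alpha N\sqrt{KT}.$$

*Third term.* Use no attack. In each of the first $m$ steps, give all agents the same new context, in which one uniformly random action pays $1$ and the others pay $0$. The expected regret is at least $Nm/2$. ∎

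*Proof of Proposition 5.* (a) Let $m=\lfloor\sqrt{T/\alpha}\rfloor\le T$, and present $m$ contexts in blocks of $\lfloor T/m\rfloor$ steps. Under $\bar f$, action 1 has mean $1/2$ and action 2 pays $0$. The function $f_j$ differs only in that action 2 pays $1$ in context $j$.

Suppose the expected regret under $\bar f$ with no attack is at most $\alpha Nm/4$. Then in some block $j$, action 2 is played at most $\alpha N/2$ times in expectation. With probability at least $1/2$, it is played at most $\alpha N$ times in that block.

Under $f_j$, corrupt each agent that is assigned action 2 in block $j$, while the budget lasts, and report $0$ for that action. With probability at least $1/2$, at least $N/2$ reliable agents play action 1 throughout the block. The worst-case expected regret is thus at least
$$\min\{\alpha Nm/4,\ N\lfloor T/m\rfloor/8\}\ge cN\sqrt{\alpha T}.$$

(b) Split the agents into $1/\alpha\le T$ groups of size $\alpha N$, and always give context $j$ to group $j$. Let $\Delta=1/(20\sqrt{\alpha T})$. Under $\bar f$, actions 1 and 2 have Bernoulli means $1/2+\Delta/4$ and $1/2$. The function $f_j$ raises the mean of action 2 in context $j$ to $(1+\Delta)/2$.

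Suppose the expected regret under $\bar f$ with no attack is at most $\alpha NT\Delta/16$. Then some group $j$ plays action 2 at most $\alpha T/4\le T/8$ times per agent in expectation.

Under $f_j$, apply Lemma 9 to this group. The attack always respects the budget, and it corrupts an expected fraction of the group of at most $\Delta\sqrt{1+\alpha T/2}\le1/8$. Reliable members of the group therefore play action 1 at least $\frac34\alpha NT$ times in expectation, at a cost of $\Delta/4$ each.

In both cases the regret is at least $\alpha NT\Delta/16=N\sqrt{\alpha T}/320$. ∎

## C Proof of Theorem 6

We identify $w$ with the measure that puts mass $w_i$ at $y_i$, and extend the notation $\bar y$ and $\Sigma$ to finite measures. Expanding squares shows that, for $\nu=\nu_1+\nu_2$ with both parts nonzero,
$$\Sigma_\nu=\Sigma_{\nu_1}+\Sigma_{\nu_2}+\frac{|\nu_1||\nu|}{|\nu_2|}(\bar y_\nu-\bar y_{\nu_1})(\bar y_\nu-\bar y_{\nu_1})^\top.\tag{11}$$
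The hypotheses give $3\alpha\le\beta$ and $\sigma^2\le\beta/16$.

**Part 1: stability for weights.** Call $u$ *admissible* if it is supported on $\mathcal H$, $0\le u_i\le1/N$, and $|u|\ge1-3\alpha$. Then $u/|u|$ is a mixture of uniform distributions on subsets of $\mathcal H$ of size $(1-3\alpha)N$. So it satisfies both inequalities of Assumption 1, on any prefix of the coordinates.

In particular, $\|\bar y_u-y^*\|\le\sigma$. Moreover, for any point $y$ and unit vector $v$,
$$1-3\beta\le\sum_iu_i\langle v,y_i-y\rangle^2\le1+\beta+\sigma^2+2\|y-y^*\|^2.\tag{12}$$

**Part 2: the filter.** We show by induction that the filter removes no more weight from $\mathcal H$ than from its complement. While this holds, the restriction $w_{\mathcal H}$ of $w$ to $\mathcal H$ has weight at least $1-2\alpha$.

Consider an iteration with $\Lambda=\|\Sigma_w\|\ge\lambda$. By (11), $\|\bar y_w-\bar y_{w_{\mathcal H}}\|^2\le2\alpha\Lambda$. Hence $\|\bar y_w-y^*\|^2\le2\sigma^2+4\alpha\Lambda$.

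Both $w_{\mathcal H}$ and $(w-w')_{\mathcal H}$ are admissible. Applying the upper bound of (12) to the first and the lower bound to the second gives
$$\sum_{i\in\mathcal H}w_is_i\le1+2\beta+8\alpha\Lambda,\qquad\sum_{i\in\mathcal H}w_i's_i\le5\beta+8\alpha\Lambda.$$
The weight outside $\mathcal H$ is at most $\alpha$, and $\sum_iw_is_i=\Lambda$. By the choice of $w'$,
$$\sum_iw_i's_i\ge\sum_{i\notin\mathcal H}w_is_i\ge\Lambda-1-2\beta-8\alpha\Lambda\ge2(5\beta+8\alpha\Lambda).$$
The last inequality holds because $\Lambda(1-24\alpha)\ge1-24\alpha+20\beta\ge1+12\beta$.

So at most half of the removed weight comes from $\mathcal H$, which completes the induction. Since $\alpha\ge1/N$, each iteration sets the weight of a top-scoring agent to zero. There are therefore at most $N$ iterations in total.

**Part 3: the correction.** Say that $w$ *certifies* a vector $y$ if some probability measure $\nu\ge w$ has mean $y$ and covariance at most $\lambda I$. This property is preserved when $w$ decreases.

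If $\Sigma_w\prec\lambda I$, then $w$ certifies $y$ exactly when
$$(y-\bar y_w)^\top(\lambda I-\Sigma_w)^{-1}(y-\bar y_w)\le\frac{1-|w|}{|w|}.\tag{13}$$
Necessity follows from (11). For sufficiency, put the missing mass at the single point that makes the mean equal to $y$, and use (11) again. When $|w|=1$, both conditions say that $y=\bar y_w$.

We claim that after step $t$, $w$ certifies $\hat y^{\le t}$. For $t=1$ this is immediate from (13).

For $t>1$, filtering only decreases $w$, so the new $w$ still certifies $\hat y^{<t}$ on the old coordinates. Let $A=\lambda I-\Sigma_w\succ0$, let $A_0$ be its block on the old coordinates, and let $e_0=\hat y^{<t}-\bar y_w^{<t}$. The output rule says precisely that
$$e:=\hat y^{\le t}-\bar y_w=A\begin{pmatrix}A_0^{-1}e_0\\0\end{pmatrix}.$$
Hence $e^\top A^{-1}e=e_0^\top A_0^{-1}e_0$. So (13) passes from the old coordinates to all coordinates, which proves the claim.

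**Part 4: the error.** At the end, $w_{\mathcal H}\le w$ also certifies $\hat y$. By (12), $\Sigma_{w_{\mathcal H}}\succeq(1-3\beta)I$. Then (11) gives
$$\|\hat y-\bar y_{w_{\mathcal H}}\|^2\le\frac{2\alpha}{1-2\alpha}\,(\lambda-1+3\beta)\le3\alpha\cdot43\beta=43\sigma^2.$$
Therefore $\|\hat y-y^*\|\le(\sqrt{43}+1)\sigma\le8\sigma$. ∎
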